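# Cost-Optimal LLM Routing under Arbitrary Feedback: A Classification of Achievable Service Level Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM router bound by a service level agreement (SLA) rarely observes the quantity that the agreement is about. It sees occasional ratings with unknown biases, and verdicts from judges with unknown error rates. We determine the minimax rate of excess cost and SLA violation, audited at all times, for every finite feedback mechanism and every class of feasible stochastic environments. Any number of constraints is allowed, and no Slater condition is needed. Up to logarithms and a dimension factor, the rate equals an explicit ratio of loss to information, and one horizon-free algorithm attains it. For every class described by polynomial inequalities, the rate is $T^r$ with $r$ rational. For finite partial-monitoring games, the classical classification allows only $r\in\{0,\frac12,\frac23,1\}$. We show that under constraints the possible exponents are exactly the rational numbers in $[0,1]$. As an application, routing between two models with one, two or three uncalibrated judges and no user ratings has exponent $1$, $\frac45$ or $\frac12$, respectively.

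## 1 Introduction

A provider that hosts several large language models (LLMs) can save money by sending easy requests to small models. An SLA limits these savings by requiring that a given fraction of responses be satisfactory. Woisetschläger, Mammadli, Zhang and Wang [1] study this problem when only the chosen model is rated, and only with probability $\phi$. Their SLARouter combines a learned predictor with a virtual queue. Its bounds on average violation and excess cost decay as $T^{-1/2}$ and $T^{-1/4}$, down to floors that depend on the predictor's loss. They leave biased ratings, bursts of feedback and correlated requests open. Their analysis also treats an LLM judge's verdict as a true rating.

**The Variety of Feedback.** Deployments collect thumbs, retries, comparisons and judge scores. Each signal is related to satisfaction in a partly unknown way. Calibrating a signal on one model may require calling a different, more expensive model. An analysis of one mechanism says little about the next.

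**The Missing Classification.** Without constraints, partial monitoring provides a general theory. Every finite game has minimax regret $0$, $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [2, 3]. Constraints remove two properties on which this theory rests. Optimal policies become mixtures that depend nonlinearly on the environment, and violations in different rounds can cancel.

**Research Question.** *Given any feedback mechanism, can a router learn to meet its SLAs at minimum cost, and exactly how fast?*

**Table 1.** Scope of existing results and of this paper.

| Work | Constraints | Indirect feedback | Cumulative rate |
|---|---|---|---|
| SLARouter [1] | one | missing at random | $T^{3/4}$ plus a linear floor |
| Constrained bandits [4–8] | yes | no | $\sqrt T$ |
| Finite partial monitoring [2, 3] | no | yes | tight for each game; four exponents |
| **This paper** | any number | yes | tight for each class; all rational exponents in $[0,1]$ |

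**Contributions.**

- **A characterization and a universal router.** We define a one-round quantity $\Psi(T)$. Our algorithm keeps excess cost and violation within $\Psi(T)$ times logarithms and a dimension factor (Theorem 1). Every router suffers $\Omega(\Psi(T)/\log^2T)$, up to an additive constant (Theorem 2).
- **A classification.** Every semialgebraic class has a rational exponent, which is computable when its coefficients are rational (Theorem 3). An exponent also exists when the SLA is audited only at a known horizon (Theorem 4). Finite games realize every rational exponent in $[0,1]$ (Theorem 5).
- **The value of judges.** We find the optimal rate for a two-model router as a joint function of the rating probability and the number of judges (Theorem 6).

**Related Work.** Constrained bandit algorithms reach $\sqrt T$ rates by optimism [4] or regression [5]. Recent work removes Slater's condition [6, 7] or forbids cancellation between rounds [8]. These results observe the chosen action's cost and constraint values up to zero-mean noise. Approachability under partial monitoring [9, 10] allows indirect signals, but it concerns a known target set and rates that are optimal over games in the worst case. Our cost target is unknown, and we seek the rate of each individual problem.

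The closest result is by Lattimore [11]. He shows that an information ratio determines the exponent of unconstrained adversarial partial monitoring. He also finds new exponents for infinite outcome spaces and for Rustichini's regret. The decision-estimation coefficient gives related bounds for observed rewards [12], while polynomial gaps can arise for hidden rewards [13].

Our algorithm adapts information-directed sampling [14]. The quantity $\Psi$ resembles the Hellinger modulus of Donoho and Liu [15], and our upper bound uses the familiar summation of confidence widths [16]. The main new tool is a change of measure that holds for a whole family of environments at once and is unaffected by cancellation.

## 2 RatioRouter: One Routing Algorithm for Every Feedback Mechanism

### 2.1 Problem Formulation

**Sessions.** Each round $t=1,2,\dots$ is a session with a bounded number of steps. In each step the router sees a request, makes a decision and receives a feedback symbol, possibly "none". All three come from finite sets. A decision may select a model, call a judge or ask for a rating. Within a session, requests and feedback may depend arbitrarily on earlier steps and on a hidden user state.

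Let $\mathcal O$ be the set of session transcripts. By the chain rule, a transcript $o$ has probability $\pi(o)q(o)$. Here $\pi(o)\in[0,1]$ is the product of the router's conditional probabilities, and $q(o)\in[0,1]$ is the product of the environment's. We identify a policy with the vector $\pi$, its sequence form [17]. Policies form a polytope $\Pi$ whose vertices are the deterministic policies. For a single request $x$, model $m$ and feedback $y$,
$$o=(x,m,y),\qquad \pi(o)=\pi(m\mid x),\qquad q(o)=\mu(x)P(y\mid x,m).$$

**Cost and Service Levels.** An environment is a tuple $\theta=(q_\theta,c_\theta,g_{\theta,1},\dots,g_{\theta,d})\in\mathbb R^{(d+2)|\mathcal O|}$. The expected cost $c_\theta(\pi)\in[0,1]$ and the expected shortfalls $g_{\theta,i}(\pi)\in[-1,1]$ are linear in $\pi\in\Pi$. For the SLA of [1], the shortfall is the target $\alpha$ minus the satisfaction probability. The router knows a class $\Theta$ that contains the true environment, and it observes only transcripts.

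**Assumption 1.** Every $\theta\in\Theta$ has a policy with $g_{\theta,i}(\pi)\le0$ for all $i$.

This assumption holds throughout. Let $C^{\rm OPT}_\theta$ be the least cost of such a policy, and define
$$L_\theta(\pi)=\max\{0,\ c_\theta(\pi)-C^{\rm OPT}_\theta,\ g_{\theta,1}(\pi),\dots,g_{\theta,d}(\pi)\}\in[0,1].$$
This function is convex in $\pi$. It vanishes exactly at the optimal feasible policies.

**Control Problem.** A router chooses $\pi_t$ from a random seed and $o_1,\dots,o_{t-1}$. It then observes $o_t$, drawn with probabilities $\pi_t(o)q_\theta(o)$. With $\bar\pi_t=\frac1t\sum_{s\le t}\pi_s$, let
$$R^{\rm fix}_\theta(T)=\mathbb E_\theta\big[TL_\theta(\bar\pi_T)\big],\qquad R_\theta(T)=\mathbb E_\theta\Big[\max_{t\le T}tL_\theta(\bar\pi_t)\Big],\qquad R^+_\theta(T)=\mathbb E_\theta\sum_{t\le T}L_\theta(\pi_t).$$
Dropping the subscript denotes the minimax value $\inf_{\rm router}\sup_{\theta\in\Theta}$. By convexity, $R^{\rm fix}\le R\le R^+$.

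Our main criterion is $R$, the largest cumulative excess cost or violation at any time. The criterion $R^{\rm fix}$ audits only at the horizon, and $R^+$ allows no cancellation between rounds. If realized costs and shortfalls lie in $[-1,1]$, using them in place of their conditional means changes $R$ and $R^{\rm fix}$ by $O(\sqrt{T\log(d+2)})$, by the maximal Azuma inequality.

### 2.2 Proposed RatioRouter Algorithm

**Loss and Width.** For a nonempty $F\subseteq\Theta$, define
$$L_F(\pi)=\sup_{\theta\in F}L_\theta(\pi),\qquad \delta_F(o)=\Big(\sup_{\theta\in F}\sqrt{q_\theta(o)}-\inf_{\theta\in F}\sqrt{q_\theta(o)}\Big)^2,\qquad w_F(\pi)=\sum_o\pi(o)\delta_F(o).$$
Thus $L_F(\pi)$ is what the policy risks when the environment is known to lie in $F$. The *width* $w_F(\pi)$ measures how much one session can reveal about $F$. Our complexity measure, defined for real $T\ge1$, is
$$\boxed{\ \Psi(T)=\sup_{\emptyset\ne F\subseteq\Theta}\ \min_{\pi\in\Pi}\ \frac{L_F(\pi)}{w_F(\pi)+1/T}\ }\tag{1}$$
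The minimum is attained because $L_F$ is Lipschitz on $\Pi$. The function $\Psi$ is nondecreasing and satisfies $\Psi(T)\le T$.

**Confidence Sets.** Let $N_t(o)$ count the occurrences of $o$ before round $t$. Let $e_t(o)=\sum_{s<t}\pi_s(o)$ and $b_t=\log(2|\mathcal O|t^3)$. We use
$$F_t=\Big\{\theta\in\Theta:\ \big|\sqrt{N_t(o)}-\sqrt{e_t(o)q_\theta(o)}\big|\le3\sqrt{b_t}\ \text{ for all }o\Big\}.\tag{2}$$

**Routing Decision.** The router minimizes loss per unit of width.

> **Algorithm 1 (RatioRouter).** For $t=1,2,\dots$:
> 1. Form $F_t$. If it is empty, replace it by $\Theta$.
> 2. Choose $\pi_t\in\arg\min_{\pi\in\Pi}L_{F_t}(\pi)\big/\big(w_{F_t}(\pi)+1/t\big)$.
> 3. Serve the session with $\pi_t$ and record $o_t$.

**Large Request Spaces.** Suppose that sessions have one request, $\Theta$ is finite, and all environments share the request law $\mu$. We may then replace (2) by
$$F_t=\Big\{\theta:\ \ell_t(\theta)\ge\max_{\theta'}\ell_t(\theta')-2\log(|\Theta|t^2)\Big\},\qquad \ell_t(\theta)=\sum_{s<t}\log P_\theta(y_s\mid x_s,m_s).\tag{3}$$
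Let $Y$ be the number of feedback symbols. Write
$$h_s^2(\theta,\theta')=\sum_y\Big(\sqrt{P_\theta(y\mid x_s,m_s)}-\sqrt{P_{\theta'}(y\mid x_s,m_s)}\Big)^2.$$
The relevant dimension is then the eluder coefficient [16, 18],
$$D(T)=\sup_{(x_t,m_t)_{t\le T}}\ \sum_{t\le T}\ \sup_{\theta,\theta'}\frac{h_t^2(\theta,\theta')}{1+\sum_{s<t}h_s^2(\theta,\theta')}.$$

## 3 Performance Analysis

This section states the results and explains their main ideas. Appendix A contains all proofs.

### 3.1 Estimation

**Lemma 1.** *Fix $\theta\in\Theta$ and any router. There are events $\mathcal G_t$, determined before round $t$, such that $\mathbb P_\theta(\mathcal G_t)\ge1-t^{-2}$, $\theta\in F_t$ on $\mathcal G_t$, and*
$$\mathbb E_\theta\sum_{t\le T}\mathbf 1_{\mathcal G_t}w_{F_t}(\pi_t)\le\Gamma(T):=\begin{cases}144\,|\mathcal O|\,b_T\log(T+1)&\text{for the sets (2)},\\ Y\,D(T)\big(1+16\log(|\Theta|T^2)\big)&\text{for the sets (3)}.\end{cases}$$

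Neither bound depends on the number of constraints. The second depends on the numbers of requests and models only through the complexity of the class.

### 3.2 SLA Satisfaction and Cost Optimality

**Theorem 1.** *For every $\theta\in\Theta$ and every $T$, RatioRouter satisfies*
$$R_\theta(T)\le R^+_\theta(T)\le\big(\Gamma(T)+1+\log T\big)\Psi(T)+2.$$

Since $R^+$ sums nonnegative terms, the same bound controls excess cost and violation on all time windows simultaneously.

### 3.3 A Matching Lower Bound

Call a random round $\tau$ *predictable* if the event $\{\tau\le t\}$ is determined before $o_t$ is seen. The *stopped history* consists of the seed and $o_1,\dots,o_{\tau-1}$. It determines $\pi_1,\dots,\pi_\tau$.

**Lemma 2.** *Let $T\ge2$, $k=\lceil\log_2T\rceil$, $\eta=1/(2k+4)$ and $0<\gamma\le\eta^2/8$. Fix a router, a set $F$ and $\theta_0\in F$. Let $\tau\le T$ be predictable, with $\sum_{s<\tau}w_F(\pi_s)\le\gamma$ on every run. Then there is an event $G$ with $\mathbb P_{\theta_0}(G)\ge1-4\gamma/\eta^2$ such that*
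$$\mathbb E_{\theta_0}[Z\mathbf 1_G]\le4\,\mathbb E_\theta[Z]+1$$
*for every $\theta\in F$ and every function $Z\in[0,T]$ of the stopped history.*

A total-variation argument would leave an additive error of order $T\sqrt\gamma$. Here the additive error is $1$, and a single event $G$ serves all of $F$. We can therefore average the router's behavior on $G$ into one policy that is good for every member of $F$.

**Theorem 2.** *For every class $\Theta$ and every $T\ge2$,*
$$\Psi(T)\le64\big(\lceil\log_2T\rceil+2\big)^2\big(4R(T)+1\big).$$

This bound has no dimension factor. Together with Theorem 1, it shows that RatioRouter is minimax optimal for every class, up to a factor $O(\Gamma(T)\log^2T)$ applied to $1+R(T)$. It also shows that, under continual audits, allowing cancellation gains at most this factor.

### 3.4 Classification

**Assumption 2.** The class $\Theta$ is semialgebraic: it is a finite union of sets defined by polynomial equations and inequalities.

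Polynomial images of semialgebraic sets are semialgebraic. The assumption therefore covers unknown rating propensities, unknown judge confusion matrices, latent user types, and hidden Markov dynamics within a session.

**Theorem 3.** *Under Assumption 2, there are a rational number $r\in[0,1]$ and constants $c,C>0$ such that, for all $T\ge2$,*
$$c\,T^r/\log^2T\ \le\ 1+R(T)\ \le\ 1+R^+(T)\ \le\ C\,T^r\log^2T.$$
*RatioRouter attains the upper bound. If the polynomials have rational coefficients, an algorithm computes $r$ from them.*

**Corollary 1.** *Suppose that $\Theta$ is also compact. Then $r<1$ if and only if, for each $\theta_0\in\Theta$, some policy is feasible and optimal for all $\theta\in\Theta$ with $q_\theta=q_{\theta_0}$.*

Thus an error floor is unavoidable precisely when indistinguishable environments have no common optimal policy. In every other case the average error decays polynomially.

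**Theorem 4.** *Under Assumption 2, the limit*
$$r_{\rm fix}=\lim_{T\to\infty}\frac{\log(1+R^{\rm fix}(T))}{\log T}$$
*exists. For rational coefficients it is computable to any precision. We have $r_{\rm fix}\le r$, and the inequality can be strict.*

The gap arises because a router audited only once can run up a violation while it learns and repay it afterwards.

A *finite game* has one request type and a finite set of hidden outcomes. Known tables give the cost, shortfalls and feedback symbol for each pair of model and outcome. The class $\Theta$ corresponds to *all* outcome distributions. For $d=0$ this is stochastic partial monitoring, with its four exponents.

**Theorem 5.** *The exponents $r$ of finite games satisfying Assumption 1 are exactly the numbers in $\mathbb Q\cap[0,1]$. Each is attained by a game with $r_{\rm fix}=r$.*

The proof uses chains of linear constraints to make a policy's weights behave like powers of an unknown mean. The number of constraints grows with the denominator of $r$.

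## 4 Practical Considerations

**Directly Observed Service Levels.** The usual optimism argument [4] gives a simple bound on $\Psi$.

**Lemma 3.** *Suppose that, for all $\theta,\theta'$ and $\pi$, the cost and each shortfall of $\pi$ differ between $\theta$ and $\theta'$ by at most $\Lambda\sqrt{w_{\{\theta,\theta'\}}(\pi)}$. Then $\Psi(T)\le\Lambda\sqrt T/2$. In particular, $\Psi(T)\le\sqrt{T/\phi}$ for single requests with known costs, a satisfaction SLA, and truthful ratings that arrive independently with known probability $\phi$.*

**Uncalibrated Judges.** Consider two models with costs $0$ and $1$, and the target $\alpha=\frac12$. Their unknown satisfaction rates $s_1,s_2\in[\frac14,\frac34]$ satisfy $\max(s_1,s_2)\ge\frac12$.

Every response is shown to $J$ judges. Given its satisfaction $S\in\{0,1\}$, they approve independently with probabilities $\beta_j+\Delta_jS$. These parameters are the same for both models and are unknown, except that $\Delta_j\ge\frac14$. Independently, the user reveals $S$ with known probability $\phi\in[0,1]$.

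**Theorem 6.** *With constants depending only on $J$,*
$$\Psi(T)\asymp\begin{cases}\min\{T,\ \sqrt{T/\phi}\}&J=1,\\ \min\{T^{4/5},\ \sqrt{T/\phi}\}&J=2,\\ \sqrt T&J\ge3.\end{cases}$$

By Theorems 1 and 2, these are the minimax rates up to logarithms, uniformly in $\phi$. One judge of unknown accuracy does not improve the worst-case rate. Two judges make learning possible without any ratings, and three match the rate of full user feedback. The underlying identification ideas are classical [19, 20]. The exponent $\frac45$ appears because two judges must be calibrated by comparing the models, and this comparison is both costly and ill-conditioned.

**Computation.** Step 2 of Algorithm 1 is quasiconvex in $\pi$, but evaluating $L_{F_t}$ can require nonconvex optimization. Also, $|\mathcal O|$ can be exponential in the session length. Our results concern statistical rates, and we make no claim of polynomial running time.

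## 5 Conclusion

A single ratio determines how quickly SLAs can be met at minimum cost under any finite feedback mechanism, and a single router attains that rate. For finite games, constraints enlarge the four classical exponents to all rationals in $[0,1]$. Our model assumes that the environment is fixed across sessions. We do not know whether $r_{\rm fix}$ is always rational, or which exponents finite games with only one constraint can have.

## References

[1] H. Woisetschläger, A. Mammadli, R. Zhang, S. Wang. Cost-optimal LLM routing with limited user feedback under user satisfaction guarantees. arXiv:2606.19376, 2026.

[2] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.

[3] T. Lattimore, C. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. ALT, 2019.

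[4] S. Agrawal, N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.

[5] A. Slivkins, X. Zhou, K. A. Sankararaman, D. J. Foster. Contextual bandits with packing and covering constraints: a modular Lagrangian approach via regression. arXiv:2211.07484.

[6] D. Sarkar, A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

[7] A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

[8] K. Pandit, S. Ganguly, A. Ghosh. Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880, 2026.

[9] S. Mannor, V. Perchet, G. Stoltz. Set-valued approachability and online learning with partial monitoring. *JMLR*, 2014.

[10] J. Kwon, V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. AISTATS, 2017.

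[11] T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. COLT, 2022.

[12] D. J. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[13] D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin. On the complexity of multi-agent decision making: from learning in games to partial monitoring. COLT, 2023.

[14] D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. *Oper. Res.*, 2018.

[15] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[16] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[17] B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.

[18] A. Agarwal, Y. Jin, T. Zhang. VOQL: towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.

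[19] S. L. Hui, S. D. Walter. Estimating the error rates of diagnostic tests. *Biometrics*, 1980.

[20] A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[21] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[22] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

## Appendix A: Proofs

We use two elementary facts. Let $P,P'$ be distributions with $H^2=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. The Cauchy–Schwarz and triangle inequalities give
$$\|P-P'\|_1\le2H,\qquad\big|\sqrt{P(E)}-\sqrt{P'(E)}\big|\le H\ \text{ for every event }E.\tag{4}$$
For the transcript laws of two members of $F$ under $\pi$, we have $H^2\le w_F(\pi)$.

### A.1 Proof of Lemma 1

**The sets (2).** Fix $t$ and $o$. Write $N=N_t(o)$, $A=e_t(o)q_\theta(o)$ and $b=b_t$. The count $N$ is a sum of indicators whose conditional means sum to $A$. For $|\lambda|\le1$ we have $e^\lambda\le1+\lambda+\lambda^2$, so
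$$\mathbb E_\theta\exp\big(\lambda(N-A)-\lambda^2A\big)\le1.$$
Apply Markov's inequality with $\lambda=\pm1/j$ for $j=1,\dots,t$. With probability at least $1-2te^{-b}$, we have $|N-A|\le A/j+bj$ for all these $j$. Taking $j=\max\{1,\lceil\sqrt{A/b}\rceil\}\le t$ gives
$$|N-A|\le2\sqrt{Ab}+b.$$
If $A\ge b$, then $|\sqrt N-\sqrt A|\le|N-A|/\sqrt A\le3\sqrt b$. If $A<b$, then $\sqrt N\le\sqrt A+\sqrt b$ and $\sqrt A<\sqrt b$, which gives the same bound. By a union bound over $o$, the event $\mathcal G_t$ that $\theta$ satisfies (2) has probability at least $1-t^{-2}$.

On this event,
$$\delta_{F_t}(o)\le\min\Big\{1,\frac{36b_t}{e_t(o)}\Big\}\le\frac{72b_T}{1+e_t(o)}.$$
Since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_{t\le T}\frac{\pi_t(o)}{1+e_t(o)}\le2\sum_{t\le T}\log\frac{1+e_{t+1}(o)}{1+e_t(o)}\le2\log(T+1).$$
Summing over $o$ proves the first bound.

**The sets (3).** Put $b=\log(|\Theta|t^2)$. Given the past and $(x_s,m_s)$, the square root of the likelihood ratio of $\theta'$ to $\theta$ at $y_s$ has mean $1-h_s^2(\theta,\theta')/2$. Hence
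$$\mathbb E_\theta\exp\Big(\tfrac12\Big[\ell_t(\theta')-\ell_t(\theta)+\sum_{s<t}h_s^2(\theta,\theta')\Big]\Big)\le1.$$
Let $\mathcal G_t$ be the event that the bracket is at most $2b$ for every $\theta'$. It has probability at least $1-t^{-2}$. On it, $\theta\in F_t$, and every $\theta'\in F_t$ has $\sum_{s<t}h_s^2(\theta,\theta')\le4b$. By the triangle inequality, the corresponding sum for any two members of $F_t$ is at most $16b$.

Because $\mu$ is common to all environments, $w_{F_t}(\pi_t)$ is at most the conditional mean of $Y\sup_{\theta',\theta''\in F_t}h_t^2(\theta',\theta'')$ given the past. On $\mathcal G_t$, this supremum is at most $1+16b$ times the $t$-th summand in the definition of $D(T)$. Sum over $t$ and take expectations. ∎

### A.2 Proof of Theorem 1

On $\mathcal G_t$, the choice of $\pi_t$ and definition (1) give
$$L_\theta(\pi_t)\le L_{F_t}(\pi_t)\le\Psi(t)\big(w_{F_t}(\pi_t)+1/t\big).$$
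Outside $\mathcal G_t$ the loss is at most $1$. Sum over $t$, and use $\Psi(t)\le\Psi(T)$, Lemma 1 and $\sum_tt^{-2}<2$. ∎

### A.3 Proof of Lemma 2

Write $q_0,\mathbb P_0,\mathbb E_0$ for the quantities under $\theta_0$. Call $o$ *revealing* if
$$\sup_{\theta\in F}\sqrt{q_\theta(o)}>(1+\eta)\inf_{\theta\in F}\sqrt{q_\theta(o)}.$$
Let $\mathcal R$ be the set of revealing transcripts. For $o\in\mathcal R$ we have $\sqrt{\delta_F(o)}\ge\frac\eta2\sup_F\sqrt{q_\theta(o)}$. Thus, for all $\theta\in F$ and all $\pi$,
$$\sum_{o\in\mathcal R}\pi(o)q_\theta(o)\le4w_F(\pi)/\eta^2.\tag{5}$$
Let $G$ be the event that none of $o_1,\dots,o_{\tau-1}$ is revealing. The event $\{s<\tau\}$ is determined before $o_s$, so (5) gives $\mathbb P_0(G^c)\le4\gamma/\eta^2$.

**One round.** Fix $\theta\in F$. Outside $\mathcal R$, either $q_0$ and $q_\theta$ both vanish, or $\rho=q_\theta/q_0$ lies in $[(1+\eta)^{-2},(1+\eta)^2]$. We omit transcripts of the first kind. Since $(1+\eta)^{2k+4}\le e$, Taylor's theorem gives
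$$\rho^{-k}\le1+k(1-\rho)+\tfrac e2k(k+1)(\rho-1)^2.$$
Both transcript laws have total mass one, so (5) bounds the linear term:
$$\sum_{o\notin\mathcal R}\pi q_0(1-\rho)=\sum_{o\in\mathcal R}\pi(q_\theta-q_0)\le4w_F(\pi)/\eta^2.$$
For the quadratic term, $\eta\le\frac16$ gives
$$q_0(\rho-1)^2=(\sqrt{q_\theta}-\sqrt{q_0})^2(\sqrt\rho+1)^2\le5\delta_F.$$
Finally, $\frac{5e}2(k+1)\le\eta^{-2}$. Combining these bounds,
$$\sum_{o\notin\mathcal R}\pi(o)q_0(o)\rho(o)^{-k}\le1+5k\,w_F(\pi)/\eta^2.\tag{6}$$

**The stopped history.** By (6), the products
$$\prod_{s\le t,\ s<\tau}\mathbf 1\{o_s\notin\mathcal R\}\,\rho(o_s)^{-k}\exp\big(-5k\,w_F(\pi_s)/\eta^2\big)$$
form a supermartingale under $\mathbb P_0$. On $G$, let $W=\prod_{s<\tau}\rho(o_s)^{-1}$. This is the likelihood ratio of the stopped history under $\theta_0$ relative to $\theta$, because the router's factors cancel. We obtain
$$\mathbb E_0[W^k\mathbf 1_G]\le e^{5k/8}\le2^k,\qquad\text{so}\qquad\mathbb P_0(G,\ W>4)\le2^{-k}\le1/T.$$
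The part of $\mathbb E_0[Z\mathbf 1_G]$ on $\{W\le4\}$ is at most $4\mathbb E_\theta Z$. The rest is at most $1$. ∎

### A.4 Proof of Theorem 2

Fix a router with $\sup_\theta R_\theta(T)=\bar R$, a set $F$ and $\theta_0\in F$. Let $\gamma=\eta^2/8$, and let $\tau$ be the first $t$ with
$$\sum_{s\le t}\big(w_F(\pi_s)+1/T\big)\ge\gamma.$$
This round is predictable and at most $T$. Lemma 2 applies and gives $\mathbb P_0(G)\ge\frac12$. Define
$$n=\mathbb E_0[\tau\mathbf 1_G],\qquad\pi^\circ=\mathbb E_0[\tau\bar\pi_\tau\mathbf 1_G]/n\in\Pi.$$
For every $\theta\in F$, Jensen's inequality and Lemma 2 give
$$nL_\theta(\pi^\circ)\le\mathbb E_0[\tau L_\theta(\bar\pi_\tau)\mathbf 1_G]\le4\,\mathbb E_\theta[\tau L_\theta(\bar\pi_\tau)]+1\le4\bar R+1.$$
By linearity of $w_F$ and the definition of $\tau$,
$$n\big(w_F(\pi^\circ)+1/T\big)\ge\gamma\,\mathbb P_0(G)\ge\gamma/2.$$
The ratio in (1) at $\pi^\circ$ is therefore at most $2(4\bar R+1)/\gamma=64(k+2)^2(4\bar R+1)$. Take the supremum over $F$ and the infimum over routers. ∎

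### A.5 Proof of Theorem 3

We use two standard results.

- *Tarski–Seidenberg* [21]. A set defined by a first-order formula over the ordered field of reals is semialgebraic. Sentences with rational coefficients are decidable.
- *Power growth* [22]. A positive semialgebraic function on $[1,\infty)$ equals $(c+o(1))T^r$ as $T\to\infty$, for some $c>0$ and rational $r$.

Definition (1) quantifies over sets, so we first reduce it to finitely many real variables. For $0\le l\le u\le1$ in $\mathbb R^{\mathcal O}$, define the *box*
$$\Theta[l,u]=\{\theta\in\Theta:\ l(o)^2\le q_\theta(o)\le u(o)^2\text{ for all }o\}.$$
Any $F$ lies in the box with $l=\inf_F\sqrt{q_\theta}$ and $u=\sup_F\sqrt{q_\theta}$. This box has the same width as $F$ and at least the same loss. The supremum in (1) may therefore be restricted to nonempty boxes.

Suprema, infima and square roots are first-order definable. Hence $C^{\rm OPT}_\theta$, $L_\theta$, the loss and width of a box, and finally $\Psi$ are semialgebraic. By power growth, $1+\Psi(T)\asymp T^r$ for a rational $r$. Since $0\le\Psi(T)\le T$, we have $r\in[0,1]$. Theorems 1 and 2 now give the stated bounds.

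To compute $r$, enumerate the fractions $a/b\in[0,1]$ and decide the sentence
$$\exists C>0\ \ \forall T\ge1:\quad T^a/C\le(1+\Psi(T))^b\le CT^a.$$
It is true exactly when $a/b=r$. ∎

### A.6 Proof of Corollary 1

Suppose that $F=\{\theta:q_\theta=q_{\theta_0}\}$ has no common optimal feasible policy. Then $w_F=0$ and $\min_\pi L_F(\pi)>0$, so $r=1$.

Conversely, suppose that the condition holds and $r=1$. Then there are $\varepsilon>0$, horizons $T_j\to\infty$ and sets $F^j$ with
$$L_{F^j}(\pi)>\varepsilon\big(T_jw_{F^j}(\pi)+1\big)\quad\text{for all }\pi.$$
The policy that makes uniformly random decisions has all coordinates positive. Applying the inequality to it shows that $\delta_{F^j}(o)\to0$ for every $o$.

Along a subsequence, some points of $F^j$ converge to $\theta_0\in\Theta$. Let $\pi$ be the common optimal policy for $q_{\theta_0}$. Choose $\theta_j\in F^j$ with $L_{\theta_j}(\pi)>\varepsilon$. Along a further subsequence, $\theta_j\to\theta$ with $q_\theta=q_{\theta_0}$.

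Any limit point of optimal policies for the $\theta_j$ is feasible for $\theta$. Thus $C^{\rm OPT}$ is lower semicontinuous, and $L_\theta(\pi)\ge\limsup_jL_{\theta_j}(\pi)\ge\varepsilon$. This contradicts the choice of $\pi$. ∎

### A.7 Proof of Theorem 4

Let $v_1,\dots,v_K$ be the vertices of $\Pi$. For $n\in\mathbb R_+^K$, write
$$|n|=\sum_an_a,\qquad w_F(n)=\sum_an_aw_F(v_a),\qquad L_F(n)=|n|\,L_F\Big(\sum_an_av_a/|n|\Big),$$
with $L_F(0)=0$, and define $L_\theta(n)$ in the same way. These extended losses are convex, positively homogeneous and at most $|n|$.

**A game with finitely many stages.** Fix an integer $\nu$ and a real budget $S$. Start with $n^0=0$ and $F^0=\Theta$. In stage $j=1,\dots,\nu$:

1. A planner picks $n^j\ge n^{j-1}$ with $|n^j|\le S$.
2. Nature picks a nonempty box $F^j\subseteq F^{j-1}$ with $w_{F^j}(n^j)\le1$. A box of width zero is always available.

Finally, the planner picks $n\ge n^\nu$ with $|n|=S$ and pays $L_{F^\nu}(n)$.

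The value $V_\nu(S)$ is a finite alternation of infima and suprema. As in A.5, $1+V_\nu(S)\asymp S^{r_\nu}$ for a rational $r_\nu\in[0,1]$, computable when the coefficients are rational. Fix an integer $h\ge1$ and put $\nu=Kh$. We show that, for large $T$,
$$c\,T^{r_\nu-1/h}/\log^2T\ \le\ 1+R^{\rm fix}(T)\ \le\ C\,T^{r_\nu}\log T,\tag{7}$$
with constants depending on $\Theta$ and $h$. Letting $h\to\infty$ proves that the limit exists. It lies within $1/h$ of $r_{Kh}$, which proves computability.

**Upper bound in (7).** Use the sets (2) with $b_T$ in place of $b_t$. They are boxes, and by A.1 they contain $\theta$ for all $t\le T$ with probability at least $1-1/T$.

Put $A=36|\mathcal O|b_T$ and $S=(T-\nu-1)/A$. Follow a planner strategy that pays at most $V_\nu(S)+1$. Implement each nonzero increment $n'$ of the planner, including the final one, by playing its normalized mixture for $\lceil A|n'|\rceil$ rounds.

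After stage $j$, we have $e_t(o)\ge A\sum_an^j_av_a(o)$. The current confidence set therefore has width at most $1$ at $n^j$. Use its intersection with $F^{j-1}$ as nature's move. Play arbitrarily in any leftover rounds, or if an intersection is empty.

When all confidence sets contain $\theta$, the total play is $An$ plus a nonnegative vector of mass $\nu+1$. Hence
$$R^{\rm fix}(T)\le A\big(V_\nu(S)+1\big)+\nu+2.$$

**Lower bound in (7).** Take a router with $\sup_\theta R_\theta^{\rm fix}(T)=\bar R$. Write each $\pi_t$ as a mixture of vertices, using the weights of least Euclidean norm. Let $X_t\in\mathbb R_+^K$ be the sum of these weights through round $t$.

Put $\lambda=T^{1/h}$. Let $\ell_t(a)$ be the least $i\in\{1,\dots,h\}$ with $X_t(a)\le\lambda^i$. Then, coordinatewise,
$$X_t\le\lambda^{\ell_t}\le\lambda(X_t+\mathbf 1).\tag{8}$$
The *itinerary* of a run is the list of distinct values of the nondecreasing sequence $\ell_1,\dots,\ell_T$. It starts at $\mathbf 1$ and has at most $\nu$ entries. A prefix has at most $B=h^K$ continuations, counting "end". Set
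$$p=(8B)^{-\nu},\qquad\gamma=\eta^2p/8,\qquad S=\lambda(T+K)/\gamma,$$
where $\eta$ is as in Lemma 2. Assume that $T\ge2/p$.

We construct a planner strategy. At stage $j$ it holds a prefix $\ell^1,\dots,\ell^j$ that has probability at least $p_j=(8B)^{1-j}$ under every environment in $F^{j-1}$. This is true at $j=1$. The planner plays $n^j=\lambda^{\ell^j}/\gamma$, which is within budget by (8). After nature picks $F^j$, choose $\theta_0\in F^j$. Let $E$ be the event that the prefix occurs and is followed by its most likely continuation under $\theta_0$. Then $\mathbb P_0(E)\ge p_j/B$.

Let $\tau$ be the first round with $\ell_t\not\le\ell^j$, or $T$ if there is none. This round is predictable, and its stopped history determines $E$. Moreover,
$$\sum_{s<\tau}w_{F^j}(\pi_s)\le w_{F^j}(\lambda^{\ell^j})\le\gamma.$$
Lemma 2 with $Z=T\mathbf 1_E$ gives, for every $\theta\in F^j$,
$$\mathbb P_\theta(E)\ge\tfrac14\big(p_j/B-p/2-1/T\big)\ge p_j/(8B)=p_{j+1}.$$
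If the continuation is a new vector, the planner extends its prefix and proceeds.

At some stage $j\le\nu$ the continuation is "end". Then $\tau=T$ on $E$, and $\mathbb P_0(E\cap G)\ge p$. The planner repeats $n^j$ in the remaining stages and finishes with
$$n=\frac\lambda\gamma\big(\mathbb E_0[X_T\mid E\cap G]+\mathbf 1\big).$$
We have $|n|=S$, and $n\ge n^j$ by (8). For $\theta\in F^\nu\subseteq F^j$, apply Jensen's inequality and Lemma 2 with $Z=L_\theta(X_T)\mathbf 1_E$:
$$L_\theta(n)\le\frac\lambda\gamma\Big(\frac{4\bar R+1}p+K\Big).$$
Thus $1+V_\nu(S)\le C\,T^{1/h}(1+\bar R)\log^2T$. Since $S\ge T$, this proves (7).

**Strict inequality.** Clearly $r_{\rm fix}\le r$. For a strict gap, take unknown $x\in(0,\frac12]$ and $\sigma\in\{+,-\}$, and the following four models.

| Model | Cost | Shortfall | Feedback |
|---|---|---|---|
| $I$ | $x$ | $0$ | a Bernoulli($x$) bit |
| $A$ | $0$ | $1$ | a sign with mean $\sigma x$ |
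| $B^+,B^-$ | $0$ for $B^\sigma$, $1$ for $B^{-\sigma}$ | $-1$ | none |

The optimal cost is $0$. Let $F$ contain both signs at one value of $x$, and let a policy $p$ have $L_F(p)=\ell$. Then $p(B^\pm)\le\ell$, $p(A)\le3\ell$ and $p(I)\le\ell/x$. Hence $\ell\ge x/6$ and $w_F(p)\le2x^2p(A)\le6x^2\ell$. Taking $x=T^{-1/3}$ gives $\Psi(T)\ge T^{2/3}/12$ for $T\ge8$.

With a known horizon, first play $I$ for $\lceil\sqrt T\rceil$ rounds. If at most $40\log T$ ones appear, keep playing $I$. Otherwise play $A$ for $\lfloor T/3\rfloor$ rounds, estimate $\sigma$ by majority, and finish with the corresponding $B^\sigma$. By Chernoff bounds, except with probability $O(1/T)$, the first branch is taken only if $x\le80\log T/\sqrt T$. The second is taken only if $x\ge10\log T/\sqrt T$, and it then finds the correct sign. So $r_{\rm fix}\le\frac12<\frac23\le r$. ∎

### A.8 Proof of Theorem 5

A finite game is a linear image of a simplex, so its exponent is rational by Theorem 3. A game with one model and no constraints has $r=0$. A game with two models, unknown costs and no feedback has $r=r_{\rm fix}=1$.

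Now fix a rational $r\in(0,1)$. The hidden outcome is $(U,Z,H_+,H_-)$, with $Z\in\{-1,1\}$ and the other entries in $\{0,1\}$. Its law is arbitrary, with means $u,z,h_+,h_-$. Every model reveals $(U,Z)$ and nothing else. A policy is a distribution $p$ over models.

The width $w=w_F\le4$ does not depend on $p$. Put $\varepsilon=2\sqrt w$. By (4), $u$ and $z$ vary by at most $\varepsilon$ over $F$, and $\sqrt u$ varies by at most $\sqrt w$.

We construct a game with two properties.

- **(a)** Every $F$ satisfies $\min_pL_F(p)\le Cw^{1-r}$.
- **(b)** For every $\zeta\in(0,1]$, some $F$ has $w\le2\zeta^2$ and $\min_pL_F(p)\ge c\,\zeta^{2(1-r)}$.

Since $w+1/T\ge w^{1-r}T^{-r}$, property (a) gives $\Psi(T)\le CT^r$. Property (b) with $\zeta=T^{-1/2}$ gives $\Psi(T)\ge cT^r/3$.

For the fixed horizon, use (b) with $\zeta^2=\eta^2/(16T)$, and apply Lemma 2 with $\tau=T$. As in A.4, this gives $\frac T2\min_pL_F(p)\le4R^{\rm fix}(T)+1$. Hence $r_{\rm fix}=r$.

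In (b), the set $F$ will consist of two environments with independent $U$ and $Z$, the same $u$, and $z=\pm\zeta$. Its width is $2-2\sqrt{1-\zeta^2}\le2\zeta^2$. Every constraint below is linear in $p$, and its coefficients are means of table entries in $[-1,1]$.

**Game I: $\frac12\le r<1$.** Write $r=1-\frac b{2a}$ with integers $1\le b\le a$, and put $\kappa=1/(a+b+2)$. The models are an idle model, $A_0,\dots,A_b$, and $B^\sigma_0,\dots,B^\sigma_a$ for $\sigma=\pm$. Model $B_0^\sigma$ costs $1-H_\sigma$, and all others cost $1$. For all valid $i\ge1$ and both signs, the constraints are
$$p(A_0)\le\kappa,\qquad p(A_i)\le u\,p(A_{i-1}),\qquad p(B_0^+)+p(B_0^-)\le p(A_b),$$
$$p(B_i^\sigma)\ge u\,p(B_{i-1}^\sigma),\qquad p(B_a^\sigma)\le\sigma z\,p(B_0^\sigma).$$
The idle model is always feasible.

Call an environment *$\sigma$-open* if $u>0$ and $\sigma z\ge u^a$. This holds for at most one sign. A feasible policy has $p(B_0^+)+p(B_0^-)\le\kappa u^b$, and $p(B_0^\sigma)>0$ requires $\sigma$-openness.

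Let $p^{\sigma,u}$ put mass $\kappa u^i$ on $A_i$, mass $\kappa u^{b+i}$ on $B_i^\sigma$, and the remainder on the idle model. This policy is feasible in a $\sigma$-open environment. The optimal cost is therefore $1-\kappa u^bh_\sigma$ in a $\sigma$-open environment, and $1$ if neither sign is open.

For (a), there are three cases.

- If no member of $F$ is open, the idle model has loss $0$.
- If both signs occur, every open member has $u^a\le\sigma z\le\varepsilon$. The idle model has loss at most $\varepsilon^{b/a}$.
- If only the sign $\sigma$ occurs, play $p^{\sigma,u'}$, where $u'$ belongs to an open member. Throughout $F$, each violation is at most $\varepsilon$, and the excess cost is at most $\kappa|u^b-u'^b|\le\varepsilon$.

Since $b/a=2(1-r)\le1$ and $\varepsilon\le4$, this proves (a).

For (b), take $u=\zeta^{1/a}$. In the environment with $z=\sigma\zeta$, set $h_\sigma=1$ and $h_{-\sigma}=0$. Suppose that $L_F(p)=\ell$. The cost bounds give $p(B_0^\sigma)\ge\kappa u^b-\ell$ for both signs. The first line of constraints gives
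$$p(B_0^+)+p(B_0^-)\le\kappa u^b+(b+2)\ell.$$
Therefore $\ell\ge\kappa\zeta^{b/a}/(b+4)$.

**Game II: $0<r<\frac12$.** Write $r=\frac12-\frac b{2a}$ with integers $1\le b<a$, and put $\kappa=1/(a+2b+3)$. The models are an idle model, $A_0,\dots,A_b$, $D_0,\dots,D_{a+b}$ and $B^\pm$. All costs are zero. The constraints are
$$p(A_0)\ge\kappa,\qquad p(A_i)\ge u\,p(A_{i-1}),\qquad p(B^+)+p(B^-)\ge p(A_b),$$
$$p(D_0)\le\kappa,\qquad p(D_i)\le u\,p(D_{i-1}),\qquad-\sigma z\,p(B^\sigma)\le p(D_{a+b}).$$

Given $F$, let $u_1=\inf_Fu$ and $u_2=\sup_Fu$. Choose $\sigma$ such that $\sigma z\ge0$ for some member of $F$. Play
$$p(A_i)=\kappa u_2^i,\qquad p(B^\sigma)=\kappa u_2^b,\qquad p(D_i)=\kappa u_1^i,$$
with the remainder on the idle model. Only the last constraint can fail, so
$$L_F(p)\le\max\{0,\ \varepsilon u_2^b-u_1^{a+b}\}.$$
Taking $F$ to be a single environment verifies Assumption 1.

If $u_2\le4u_1$, a positive loss requires $u_1^a<4^b\varepsilon$. Then $L_F(p)\le C\varepsilon^{1+b/a}$, where $1+b/a=2(1-r)$. If $u_2>4u_1$, then $\sqrt w\ge\sqrt{u_2}/2$, and $L_F(p)\le4u_2\le16w$. Both cases give (a).

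For (b), take $u^a=\zeta/4$ and suppose that $L_F(p)=\ell$. The two chains give
$$p(B^+)+p(B^-)\ge\kappa u^b-(b+2)\ell,\qquad p(D_{a+b})\le\kappa u^{a+b}+(a+b+1)\ell.$$
Since both signs of $z$ occur, $\zeta p(B^\sigma)\le p(D_{a+b})+\ell$ for both $\sigma$. Adding these two inequalities yields
$$\kappa\zeta u^b/2\le(2a+3b+6)\ell.$$
Thus $\ell\ge c\,\zeta^{1+b/a}$. ∎

### A.9 Proof of Lemma 3

Given $F$ and $\xi>0$, choose $\theta'\in F$ whose optimal cost is within $\xi$ of the infimum over $F$. Its optimal policy $\pi$ satisfies $L_F(\pi)\le\Lambda\sqrt{w_F(\pi)}+\xi$. Use $\sqrt w/(w+1/T)\le\sqrt T/2$ and let $\xi\to0$.

For the second claim, let $H^2=w_{\{\theta,\theta'\}}(\pi)$, and let $s,s'$ be the satisfaction rates of $\pi$. A positive rating has probability $\phi s$ or $\phi s'$. By (4), $|\sqrt{\phi s}-\sqrt{\phi s'}|\le H$, so $|s-s'|\le2H/\sqrt\phi$. The cost is a known function of the transcript, so its means differ by at most $H$. Take $\Lambda=2/\sqrt\phi$. ∎

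### A.10 Proof of Theorem 6

Let $p$ be the probability of calling model 2. We always have $\Psi(T)\le\min\{T,\sqrt{T/\phi}\}$, by Lemma 3.

**Upper bound for $J\ge3$.** For a model with satisfaction rate $s$, verdicts $i\ne j$ have covariance
$$V_{ij}=\Delta_i\Delta_js(1-s)\ge3/256.$$
The mixed third central moment of the first three verdicts is $M=\Delta_1\Delta_2\Delta_3s(1-s)(1-2s)$. Thus
$$\frac M{\sqrt{V_{12}V_{13}V_{23}}}=\frac{1-2s}{\sqrt{s(1-s)}}.$$
The right side has derivative at most $-4$. Hence $s$ is a Lipschitz function of that model's verdict law. By (4) and Jensen's inequality over the two models, Lemma 3 applies with a constant $\Lambda$.

**Upper bound for $J=2$.** Replace $F$ by its closure, which preserves its width and cannot decrease its loss. Let $\varepsilon^2$ be the larger of the widths of the two models. Playing the model that attains it gives a ratio of at most $\varepsilon^{-2}$.

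We find a second policy with loss $O(\sqrt\varepsilon)$. Write $g=s_2-s_1$ and $z=\frac12-s_1$. Let $a_j=\Delta_jg$ be the difference between judge $j$'s approval rates on the two models. Let $V_m$ be the covariance of the verdicts on model $m$. By (4), each $a_j$ and $V_m$ varies by $O(\varepsilon)$ over $F$. Direct expansion gives
$$V_2-V_1+(1-2p)a_1a_2=2\Delta_1\Delta_2\,g\,(z-pg),\tag{9}$$
where $z-pg$ is the shortfall of $p$.

Choose $\theta'\in F$ with the least optimal cost. It exists by the lower semicontinuity shown in A.6. Let $p$ be its optimal policy, which has no excess cost anywhere in $F$. Suppose that $p$ has shortfall $v>0$ at some $\theta\in F$. Then $z>0$, since otherwise the optimal cost at $\theta$ is $0$, forcing $p=0$ and $v\le0$. Feasibility now gives $g\ge z\ge v$.

- If $g'\le0$, then $v/4\le a_1-a_1'=O(\varepsilon)$.
- If $g'>0$, then (9) is nonpositive at $\theta'$ and at least $v^2/8$ at $\theta$. So $v^2=O(\varepsilon)$.

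Since $\varepsilon$ is bounded, both cases give $L_F(p)=O(\sqrt\varepsilon)$. The better of the two policies has ratio at most
$$\min\{\varepsilon^{-2},\ CT\sqrt\varepsilon\}=O(T^{4/5}).$$

**Lower bounds.** Put $r_1=1$, $r_2=\frac45$, and $r_J=\frac12$ for $J\ge3$. For a small constant $c_0$, let
$$\varepsilon=c_0\min\{T^{r_J-1},\ (\phi T)^{-1/2}\}.$$
We take $F=\{\theta,\theta'\}$. In $\theta$, let $s_1=\frac12$, and let all judges have $\beta_j=\frac14$ and $\Delta_j=\frac12$. In $\theta'$, let $s_1'=\frac12-\varepsilon$, and let all judges have slope $\Delta'$ and intercept $\beta'=\frac12-\Delta's_1'$. The remaining parameters are as follows.

| $J$ | $s_2$ | $s_2'$ | $\Delta'$ |
|---|---|---|---|
| $1$ | $3/4$ | $3/4$ | $1/(2+8\varepsilon)$ |
| $2$ | $1/2+\varepsilon$ | $1/2$ | $1/(2\sqrt{1-4\varepsilon^2})$ |
| $\ge3$ | $3/4$ | $3/4$ | $1/2$ |

The excess cost at $\theta$ is $p$, and the shortfall at $\theta'$ is at least $\varepsilon-p$. Hence $L_F(p)\ge(p+\varepsilon)/3$.

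All parameters differ by $O(\varepsilon)$, and all joint probabilities of satisfaction and verdicts are bounded below. Rated transcripts therefore contribute $O(\phi\varepsilon^2)=O(1/T)$ to the width. Unrated transcripts contribute as follows.

- For $J=1$, the approval rates are $(\frac12,\frac58)$ in both environments. The contribution is zero.
- For $J=2$, the verdicts on model 1 have means $\frac12$ and covariance $\frac1{16}$ in both environments, so their laws agree. On model 2, the means and the covariance differ by $O(\varepsilon^2)$. The contribution is $O(p\varepsilon^4)=O(p/(\varepsilon T))$.
- For $J\ge3$, the contribution is $O(\varepsilon^2)=O(1/T)$.

In every case $w_F(p)+1/T\le C(p+\varepsilon)/(\varepsilon T)$ for all $p$. Therefore
$$\Psi(T)\ge c\,\varepsilon T=c\,c_0\min\{T^{r_J},\ \sqrt{T/\phi}\}.\qquad∎$$
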